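\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{\textbf{A Sharp Width Threshold for Worst-Case Bailouts by Permutation-Equivariant Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonon, Meyer-Brandis and Weber compute systemic risk measures of Eisenberg--Noe networks with (extended) permutation-equivariant neural networks, which compress a network of $N$ nodes into one pooled vector of dimension $W$. Their representation theorem uses $W\approx N^2$. We determine what a smaller $W$ costs in bailout capital, when the loss is the total payment shortfall and the guarantee must hold uniformly on a compact set of networks.

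Suppose that each bank owes at most a fixed fraction $\beta\in(0,1)$ of its liabilities to other banks. Then the best worst-case ratio of required to optimal capital is exactly $1/(1-\beta)$ for all $1\le W\le N^2-O(N\log^3N)$, and it is $1$ for $W\ge N^2$. Without this restriction the ratio lies between $(N-\sqrt W)/2-4$ and $(N+1)/2$. The bounds $1/(1-\beta)$ and $(N+1)/2$ are achieved by explicit rules that use only balance-sheet totals. We also construct a single random network on which, under the expectation, a lower bound of order $\min\{1/(1-\beta),N\}$ holds for ReLU readouts of bounded depth and polynomial size whenever $W=o(N^2/\log^2N)$.
\end{abstract}

\noindent\textbf{Keywords:} systemic risk measure, financial network, bailout, permutation-equivariant, latent dimension, waist inequality\\
\textbf{Mathematics Subject Classification (2020):} 68T07, 91G45, 91G70, 68Q17\\
\textbf{JEL Classification:} C45, C61, G21, G28

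\section{Introduction}

A systemic risk measure tells a lender of last resort how much capital to set aside so that the financial system can be made acceptable. In the approach of \cite{BFFM}, the total is fixed today, while its division among the banks is decided once the scenario is known. Gonon, Meyer-Brandis and Weber \cite{GMW} carry this idea over to random networks $G=(A,L)$ of $N$ nodes with assets $A$ and liability matrix $L$. They study
\begin{equation}\label{eq:rho}
\rho_b(G)=\inf\Big\{c\ \Big|\ \eta(\Lambda(A+Y,L))\le b\text{ for some random }Y\ge0\text{ with }\sum_iY_i=c\Big\},
\end{equation}
where $\eta$ is a univariate risk measure and $b>0$ is a risk threshold. In the present article $\Lambda$ is always the total payment shortfall in the clearing model of Eisenberg and Noe \cite{EN}.

To compute (\ref{eq:rho}), they write $Y=c\,w(A,L)$ and learn the rule $w$. For this purpose they propose permutation-equivariant neural networks (PENNs), which go back to \cite{Herzig}, and an extension called XPENNs. In both architectures every node encodes its liabilities, and the encodings are added up to one vector in $\R^W$. A readout then turns this vector and the data of a single node into a score for that node. We call $W$ the \emph{width}. The representation theorem \cite[Proposition 5.7]{GMW} achieves $W\le N^2+2N$ by storing the entire network, whereas the experiments on $100$ banks use $W=10$. An allocation has only $N$ components and need only be nearly optimal. One may therefore hope that a width far below $N^2$ is always enough. We show that, in the worst case, it is not.

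The closest lower bounds concern sum pooling on sets. Wagstaff et al.\ \cite{Wagstaff} prove that universal approximation on sets of $n$ real numbers needs latent dimension $n$, and that below this dimension some function is approximated no better than by a constant. Syed, Nambiar and Siegel \cite{SNS} obtain the bound $d(n-1)$ for $n$ points in $\R^d$, which is of order $N^2$ if the points are the rows of a liability matrix. These proofs construct a hard target for the purpose and use the Borsuk--Ulam theorem to find two inputs with the same encoding. In our problem the target is prescribed. Moreover, two indistinguishable networks cost at most a factor two in capital, since the lender can pay both optimal allocations. We need many networks with the same encoding, each calling for a different bailout. We obtain them from Gromov's waist inequality \cite{Gromov,Klartag}, which was applied to dimension reduction in \cite{Lui}. For message passing at bounded precision, lower bounds on depth and width were derived from distributed computing in \cite{Loukas}.

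On the financial side, examples show that balance sheets alone do not determine the optimal bailout \cite[Section 5.1]{JP}, and the marginal value of a cash injection is described by the threat index of \cite{Demange}. Glasserman and Young \cite{GY} bound the amplification of losses by $\Gamma=1/(1-\beta)$, where the \emph{connectivity} $\beta$ is the largest share of a bank's liabilities that is owed to other banks. The same number turns out to be the exact price of insufficient width.

Let $\kappa_{N,\beta}(W)$ be the capital that the best XPENN of width $W$ needs in order to match an optimally allocated unit of capital on every network of a compact set, in the worst case over such sets with connectivity at most $\beta$ (Definition \ref{def:ratio}). The XPENN may use node identifiers, may be arbitrarily large apart from $W$, and may be tailored to the set. Our contributions are the following.
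\begin{itemize}
\item For $\beta\in(0,1]$ and an absolute constant $C$ we prove
\[
\min\Big\{\Gamma,\ \frac{N-\sqrt W}2-C\log^3N\Big\}\le\kappa_{N,\beta}(W)\le\min\Big\{\Gamma,\ \frac{N+1}2\Big\},
\]
and $\kappa_{N,\beta}(W)=1$ for $W\ge N^2$ (Theorems \ref{thm:upper} and \ref{thm:main}). The upper bound comes from two explicit rules that pool one number. Thus, for fixed $\beta<1$, width $N^2-O(N\log^3N)$ gives exactly the same worst-case guarantee as width one. In this sense the width in \cite[Proposition 5.7]{GMW} is optimal, including its leading constant.
\item For unrestricted connectivity we prove a lower bound with explicit constants (Theorem \ref{thm:explicit}). At the sizes used in \cite{GMW} we obtain $45\le\kappa_{100,1}(10)\le50.5$.
\item The algorithm of \cite{GMW} is trained on one distribution, so we also treat that setting. For $\beta\in(0,1)$ and $\eta=\E$ we construct a random network with $\rho_b(G)=1$ on which XPENNs need capital of order $\min\{\Gamma,N\}$. This holds for large $N$ and ReLU readouts with $K$ hidden layers of $B$ neurons, as long as $WK\log(NB)$ is at most a small multiple of $N^2/\log N$ (Theorem \ref{thm:fixed}).
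\end{itemize}
The hard networks are specially constructed, so these results do not contradict the good performance observed in \cite{GMW} on other distributions.

Section \ref{sec:prelim} fixes the setting and Section \ref{sec:upper} proves the upper bounds. Section \ref{sec:family} constructs the networks used in all lower bounds. Sections \ref{sec:uniform} and \ref{sec:fixed} treat uniform guarantees and the fixed random network, respectively. The appendix states the results that we quote from geometry, combinatorics and probability.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ and $|\cdot|_2$ for the $1$-norm and the Euclidean norm. Inequalities and positive parts of vectors are componentwise, $\one$ is the vector of ones, and $y(S)=\sum_{i\in S}y_i$. The closed Euclidean unit ball of $\R^k$ is $\B^k$, and $\log$ is the natural logarithm. Throughout, $N\ge2$ and $W\ge1$.

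\subsection{Clearing and payment shortfall}
A \emph{network} is a pair $g=(a,\ell)$ of strictly positive assets $a\in\R^N$ and a matrix $\ell\in\R_+^{N\times N}$ with zero diagonal, where node $i$ owes $\ell_{ij}$ to node $j$. The total liabilities, total claims and \emph{deficit} of node $i$ are
\[
\bar\ell_i=\sum_j\ell_{ij},\qquad \underline\ell_i=\sum_j\ell_{ji},\qquad d_i=\bar\ell_i-\underline\ell_i-a_i.
\]
Let $\Pi_{ij}=\ell_{ij}/\bar\ell_i$ if $\bar\ell_i>0$, and $\Pi_{ij}=0$ otherwise. For an allocation $y\ge0$ there is a unique clearing vector $p\in[0,\bar\ell]$ with $p=\min\{\Pi^Tp+a+y,\bar\ell\}$, see \cite{EN}. The shortfall $x(y)=\bar\ell-p$ satisfies
\begin{equation}\label{eq:fix}
x(y)=\big(\Pi^Tx(y)+d-y\big)^+.
\end{equation}
The \emph{total payment shortfall} is $\Lambda_g(y)=\Lambda(a+y,\ell)=|x(y)|$. We call $R_g(y)=\Lambda_g(0)-\Lambda_g(y)$ the \emph{relief} achieved by $y$.

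\begin{defn}
A node with $\bar\ell_i>0$ is a \emph{bank}; the other nodes represent outside creditors. For $\beta\in(0,1]$, let $\cD_{N,\beta}$ be the set of networks on $N$ nodes in which every bank $i$ owes at most $\beta\bar\ell_i$ to banks. We put $\Gamma=1/(1-\beta)\in(1,\infty]$.
\end{defn}

Thus $\cD_{N,1}$ contains all networks. The next lemma collects standard facts.

\begin{lem}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item The vector $x(y)$ is the least $x\ge0$ with $x\ge\Pi^Tx+d-y$. Hence $x(y)$ is decreasing in $y$, the function $\Lambda_g$ is convex, and $\Lambda_g(y)=0$ if and only if $y\ge d$.
\item The map $(g,y)\mapsto\Lambda_g(y)$ is continuous.
\item The vector $\Delta=x(0)-x(y)$ satisfies $0\le\Delta\le\Pi^T\Delta+y$. If $g\in\cD_{N,\beta}$ with $\beta<1$, then $R_g(y)\le\Gamma|y|$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Iterating the monotone map in (\ref{eq:fix}) from $0$ gives an increasing sequence in $[0,\bar\ell]$. By uniqueness its limit is $x(y)$. Every $x$ as in the statement dominates all iterates.

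(ii) Write $p_i=r_i\bar\ell_i$ with $r\in[0,1]^N$. The clearing equations become $r_i\bar\ell_i=\min\{\sum_jr_j\ell_{ji}+a_i+y_i,\bar\ell_i\}$, and these are preserved under limits. Compactness of $[0,1]^N$ and uniqueness of $p$ give the claim.

(iii) The first claim follows from (i) and (\ref{eq:fix}). Since $\Delta$ vanishes outside the banks, summing over the banks gives $|\Delta|\le\beta|\Delta|+|y|$.
\end{proof}

\subsection{Allocation rules and the capital ratio}
A \emph{rule} $w$ assigns a probability vector $w(g)\in\R^N$ to each network. The capital that it needs for a random network $G$ is
\[
\rho_b^w(G)=\inf\{c\ge0\mid\eta(\Lambda_G(c\,w(G)))\le b\}\ \ge\ \rho_b(G).
\]
We give node $i$ the features $\tilde a_i=(a_i,\bar\ell_i,\underline\ell_i,i)$. These are the balance-sheet totals used in \cite[Section 6.2]{GMW}, together with an identifier.

\begin{defn}[{\cite{GMW}}]
Let $\hat\varphi,\hat\alpha,\hat\psi,\hat\rho$ be feedforward neural networks with continuous activation functions, where $\hat\varphi$ maps to $\R^V$, $\hat\alpha$ maps to $\R^W$, and the \emph{readout} $\hat\rho$ maps to $\R$. Put
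\begin{align*}
z(g)&=\sum_{i=1}^N\hat\alpha\Big(\tilde a_i,\sum_{j\ne i}\hat\varphi(\tilde a_i,\ell_{ij},\tilde a_j)\Big),\\
f_k(g)&=\hat\rho\Big(\tilde a_k,\ z(g),\ \sum_{j\ne k}\hat\psi(\tilde a_k,\ell_{kj},\ell_{jk},\tilde a_j)\Big).
\end{align*}
The rule $w_k=e^{f_k}/\sum_je^{f_j}$ is an \emph{XPENN of width $W$}. It is a \emph{PENN} if $\hat\psi=0$.
\end{defn}

\begin{defn}\label{def:ratio}
Let $\Lambda_g^*=\min\{\Lambda_g(y)\mid y\ge0,\ |y|=1\}$. For a rule $w$ and a set $\cK$ of networks let
\[
\kappa(w,\cK)=\inf\{c\ge0\mid\Lambda_g(c\,w(g))\le\Lambda_g^*\text{ for all }g\in\cK\}.
\]
The \emph{capital ratio} is $\kappa_{N,\beta}(W)=\sup_{\cK}\inf_w\kappa(w,\cK)$, where $\cK$ ranges over the compact subsets of $\cD_{N,\beta}$ and $w$ over the XPENNs of width $W$.
\end{defn}

The capital level one is only a normalisation, since clearing is positively homogeneous. Clearly $\kappa_{N,\beta}$ is non-increasing in $W$. A single bank with deficit two and one outside creditor shows that $\kappa_{N,\beta}(W)\ge1$.

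\section{Upper bounds on the capital ratio}\label{sec:upper}

\subsection{Rules based on balance sheets}
The first allocation below is a proportional version of the Level-1 benchmark of \cite{GMW}, and its guarantee is a direct consequence of the amplification bound. The second mixes it with the uniform allocation.

\begin{prop}\label{prop:rules}
Let $y\ge0$ and $|y|=c>0$. Define
\[
y^{(1)}=\frac{\Gamma c\,d^+}{\max\{\Gamma c,|d^+|\}}\quad(\beta<1),\qquad
y^{(2)}=\frac c2\Big(\one+\frac{d^+}{\max\{c,|d^+|\}}\Big).
\]
Then $\Lambda_g(y^{(1)})\le\Lambda_g(y)$ for $g\in\cD_{N,\beta}$, and $\Lambda_g(y^{(2)})\le\Lambda_g(y)$ for every network $g$. The costs satisfy $|y^{(1)}|\le\Gamma c$ and $|y^{(2)}|\le(N+1)c/2$.
\end{prop}
\begin{proof}
If $|d^+|\le\Gamma c$, then $y^{(1)}=d^+$ removes all shortfall. Otherwise $y^{(1)}\le d^+\le x(0)$, and $x(0)-y^{(1)}$ satisfies the inequalities of Lemma \ref{lem:basic}(i) for the allocation $y^{(1)}$. Hence $R_g(y^{(1)})\ge|y^{(1)}|=\Gamma c\ge R_g(y)$.

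If $|d^+|\le c$, then $y^{(2)}\ge d^+$. Otherwise put $\tilde y=c\,d^+/|d^+|$ and $x'=x(y)+(y-\tilde y)/2$. Since $x(y)+y\ge d^+\ge\tilde y$, we have $x'\ge0$, and so $|x'|=|x(y)|$. Moreover,
\[
x'-\Pi^Tx'\ \ge\ d-\tfrac12(y+\Pi^Ty)-\tfrac12\tilde y\ \ge\ d-y^{(2)},
\]
because $\Pi_{kk}=0$ implies $(y+\Pi^Ty)_k\le c$ for all $k$. Lemma \ref{lem:basic}(i) gives $\Lambda_g(y^{(2)})\le|x'|=\Lambda_g(y)$.
\end{proof}

\begin{rem}
These comparisons hold scenario by scenario, so they apply to every monotone $\eta$. Let $w^{(1)}=d^+/|d^+|$ (uniform if $d^+=0$) and $w^{(2)}=(\one+w^{(1)})/(N+1)$. Then $\rho_b^{w^{(2)}}(G)\le\frac{N+1}2\rho_b(G)$. If $G$ takes values in $\cD_{N,\beta}$ with $\beta<1$, then also $\rho_b^{w^{(1)}}(G)\le\Gamma\rho_b(G)$.
\end{rem}

\subsection{Realisation by neural networks}

\begin{thm}\label{thm:upper}
For all $\beta\in(0,1]$ we have $\kappa_{N,\beta}(W)\le\min\{\Gamma,(N+1)/2\}$. If $W\ge N^2$, then $\kappa_{N,\beta}(W)=1$. PENNs suffice for both statements.
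\end{thm}
\begin{proof}
Fix a compact $\cK\subseteq\cD_{N,\beta}$. Suppose that $z$ is formed from continuous functions $\varphi,\alpha$, and that $y_k(g)=F(\tilde a_k,z(g))$ for a continuous $F\ge0$. Suppose also that $|y(g)|\le c$ and $\Lambda_g(y(g))\le\Lambda_g^*$ on $\cK$. ReLU networks approximate continuous functions uniformly on compact sets \cite{Leshno}. Approximating $\varphi$, $\alpha$ and $\log(F+\eps)$ therefore gives a PENN of the same width with $|f_k-\log(y_k+\eps)|\le\eps$ on $\cK$. Then $e^{2\eps}(c+N\eps)\,w\ge y$, and so $\inf_w\kappa(w,\cK)\le c$.

For the first statement take $\alpha=d_i^+$, so that $z=|d^+|$, and use Proposition \ref{prop:rules} with $c=1$.

For the second statement, use the identifiers to let the inner sum record row $i$ of $\ell$ and to let $z(g)\in\R^{N^2}$ list all assets and liabilities, as in \cite{GMW}. By Tietze's extension theorem, it remains to find a continuous $y\ge0$ on $\cK$ with $|y|\le1+N\eps$ and $\Lambda_g(y(g))\le\Lambda_g^*$.

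Let $g_0\in\cK$, let $y_0$ attain $\Lambda^*_{g_0}$, and put $y_1=y_0+\eps\one$. We claim that $\Lambda_g(y_1)\le\Lambda_g^*$ for $g$ near $g_0$. If $\Lambda_{g_0}^*=0$, then $y_1\ge d$ near $g_0$. Otherwise $t\mapsto\Lambda_{g_0}(y_0+t\one)$ is convex, positive at $0$ and eventually zero. Hence $\Lambda_{g_0}(y_1)<\Lambda^*_{g_0}$, which persists near $g_0$ by Lemma \ref{lem:basic}(ii). Since each $\Lambda_g$ is convex, a partition of unity combines these locally valid allocations into the required function.
\end{proof}

\section{Financial networks with identical balance sheets}\label{sec:family}

We now construct networks $g(M,q)$. The matrix $M$ describes the liabilities inside a core of banks. The \emph{query} $q$ describes where a shock hits the core and how it travels on to $m$ pairs of banks, which amplify it. Which pairs default depends on a few entries of $M$, selected by $q$. The core banks must encode their liabilities without knowing $q$, while the pairs know $q$ but not $M$. This is the pattern of the index problem in one-way communication \cite{KNR}.

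\subsection{Construction}
\paragraph{Nodes and parameters} Let $n,T,m\ge1$ with $n+T+2m+4\le N$. There are $n$ \emph{core} banks, indexed by $[n]$, there are $T$ \emph{hubs}, and there are $m$ \emph{pairs} $P_k=\{u_k,u_k'\}$ with union $P$. We call all of these \emph{inner} banks. We add three banks $s,t,t'$ and an outside creditor $o$. Any remaining nodes are isolated. Let $U$ consist of $s$, the core and the hubs.

Fix sets of hubs $S_1,\dots,S_n$, numbers $\beta_1,\dots,\beta_m\in(0,1)$, a scale $\lambda\ge1$ and an accuracy $0<\eps\le\min_k\beta_k$. Put
\[
\Gamma_k=\frac1{1-\beta_k},\qquad\tau=\frac{\eps}{6N^2\lambda},\qquad X=\frac\lambda{\tau^3},\qquad H=\frac{4X}\tau.
\]

\paragraph{Matrices and queries} Let $\cM$ be the set of matrices in $[0,1]^{n\times n}$ with zero diagonal. It is a cube of dimension $n(n-1)$. A query $q$ consists of
\begin{itemize}
\item a core bank $i$ and a set $J\subseteq[n]\setminus\{i\}$;
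\item for each $j\in J$ a \emph{private hub} $h(j)\in S_j\setminus\bigcup_{j'\in J\setminus\{j\}}S_{j'}$;
\item for each $k\in[m]$ a vector $\xi^k\in[0,\lambda]^J$ and a number $\theta_k\in[-\lambda,\lambda]$.
\end{itemize}
Given $q$, we define the \emph{signals}
\begin{equation}\label{eq:signal}
\delta_k(M)=\sum_{j\in J}\xi_j^kM_{ij}-\theta_k,\qquad k\in[m].
\end{equation}
We also define shocks $\sigma_v\in[0,2X]$. For $j\in J$ and $k\in[m]$ let
\[
\sigma_i=2X,\quad\sigma_j=X,\quad\sigma_{h(j)}=X-\tau X\,1_{\{h(j)\in S_i\}},\quad\sigma_{u_k}=X-\theta_k,\quad\sigma_{u_k'}=X,
\]
and let $\sigma_v=0$ for all other inner banks.

\paragraph{Liabilities and assets} The network $g(M,q)$ has the following liabilities.
\begin{enumerate}[label=(\alph*)]
\item Each core bank $j$ owes $\tau HM_{jj'}$ to the core bank $j'$, and $\tau H$ to each hub in $S_j$.
\item For $j\in J$ and $k\in[m]$, the hub $h(j)$ owes $\tau H\xi_j^k/\lambda$ to $u_k$.
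\item The banks $u_k$ and $u_k'$ owe each other $\beta_k\Gamma_kH$.
\item The bank $s$ owes $2\sigma_v$, which is at most $\tau H$, to each inner bank $v$.
\item The bank $t$ owes each core bank the amount that tops up its claims of type (a) to $n\tau H$. The bank $t'$ owes each inner bank the amount that tops up its combined claims of types (b) and (d) to $(T+1)\tau H$.
\item Every bank owes $o$ the amount that brings its total liabilities to $\Gamma_kH$ if it belongs to $P_k$, and to $H$ otherwise.
\end{enumerate}
We set $a_s=H/2$ and $a_t=a_{t'}=H$, and give assets one to the nodes without liabilities. An inner bank $v$ has assets $a_v=\bar\ell_v-\underline\ell_v+X$, so that $d_v=-X$.

A bank outside $P$ owes at most $N^2\tau H\le\eps H$ to banks, so the amounts in (f) are non-negative. The claims of an inner bank other than those of type (c) are at most $N\tau H<H$, so its assets are positive. It follows that the networks $g(M,q)$, for all $M$ and $q$, form a compact subset $\cK$ of $\cD_{N,\max_k\beta_k}$.

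\subsection{Scores and relief}

\begin{lem}\label{lem:scores}
For every XPENN $w$ of width $W$ there are a continuous map $Z:\cM\to\R^W$ and vectors $Z_q$, $\Psi_{q,v}$ that do not depend on $M$, such that the score of $v\in P$ in $g(M,q)$ is $f_{q,v}(Z(M))$, where
\[
f_{q,v}(z)=\hat\rho(\tilde a_v,\ z+Z_q,\ \Psi_{q,v}).
\]
Consequently, $y=c\,w(g(M,q))$ satisfies $y(P_k)=\omega_{q,k}(Z(M))\,y(P)$, where
\[
\omega_{q,k}(z)=\sum_{v\in P_k}e^{f_{q,v}(z)}\Big/\sum_{v\in P}e^{f_{q,v}(z)}.
\]
\end{lem}
\begin{proof}
By (e) and (f), the features of all banks are independent of $(M,q)$. The same holds for $o$, since total claims equal total liabilities. The rows of $\ell$ that belong to the core and to $t$ depend only on $M$; let $Z(M)$ be the sum of their encodings. All other rows depend only on $q$, and so do the columns that belong to $P$.
\end{proof}

\begin{lem}\label{lem:relief}
Let $g=g(M,q)$ and $\delta_k=\delta_k(M)$.
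\begin{enumerate}[label=(\roman*)]
\item If $\delta_k\ge1$, then one unit of capital given to $u_k$ achieves relief $\Gamma_k$.
\item $\Lambda_g(0)\le NH+\sum_k\Gamma_k(\delta_k+\eps)^+$.
\item Every $y\ge0$ satisfies
\[
R_g(y)\le(1+\eps)\,y(U)+\sum_{k=1}^m\Gamma_k\min\big\{(\delta_k+\eps)^+,\ y(P_k)+\eps\,y(U)\big\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Write $x=x(0)$. The banks $t,t'$ pay in full, and $s$ pays half of its liabilities. For an inner bank $v$, equation (\ref{eq:fix}) therefore reads
\[
x_v=\Big(\sigma_v-X+\sum_{v'\text{ inner}}\Pi_{v'v}x_{v'}\Big)^+.
\]
The total shortfall $\Sigma$ of the core satisfies $\Sigma\le X+n\tau\Sigma$, so $\Sigma\le2X$. A core bank or hub thus loses at most $2\tau X<X$ on its claims against the core. Hence those with $\sigma_v=0$ pay in full, and $x_j\le2\tau X$ for $j\in J$. The remaining equations give, for $j\in J$ and in this order,
\begin{align*}
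x_i&=X+\tau\sum_{j'\in J}M_{j'i}x_{j'}&&\in\ X+[0,2N\tau^2X],\\
x_j&=\tau M_{ij}x_i+\tau\sum_{j'\in J}M_{j'j}x_{j'}&&\in\ \tau XM_{ij}+[0,4N\tau^2X],\\
x_{h(j)}&=\tau x_j+\tau(x_i-X)1_{\{h(j)\in S_i\}}&&\in\ \tau^2XM_{ij}+[0,6N\tau^3X].
\end{align*}
Put $\hat\delta_k=\sum_{j\in J}(\tau\xi_j^k/\lambda)\,x_{h(j)}-\theta_k$. Since $\tau^3X=\lambda$ and $6N^2\tau\lambda=\eps$, we have $\delta_k\le\hat\delta_k\le\delta_k+\eps$. The equations of the $k$-th pair are
\[
x_{u_k}=(\hat\delta_k+\beta_kx_{u_k'})^+,\qquad x_{u_k'}=\beta_kx_{u_k},
\]
so its total shortfall is $\Gamma_k\hat\delta_k^+$. A unit given to $u_k$ replaces $\hat\delta_k$ by $\hat\delta_k-1$ and affects no bank outside $P_k$. This proves (i). It also proves (ii), because every bank in $U$ owes $H$.

For (iii) let $\Delta=x(0)-x(y)$. The pairs owe nothing to $U$, and $\Pi_{vv'}\le\tau$ for $v\in U$ and $v'\ne o$. Summing Lemma \ref{lem:basic}(iii) over $U$ and over $P_k$ gives
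\[
\Delta(U)\le N\tau\Delta(U)+y(U),\qquad\Delta(P_k)\le\beta_k\Delta(P_k)+2\tau\Delta(U)+y(P_k).
\]
Thus $\Delta(U)\le(1+\eps)y(U)$ and $\Delta(P_k)\le\Gamma_k(y(P_k)+\eps y(U))$. Finally, $\Delta(P_k)\le\Gamma_k\hat\delta_k^+$.
\end{proof}

\section{Lower bounds for uniform guarantees}\label{sec:uniform}

In this section we use only the continuity of $\hat\varphi$ and $\hat\alpha$. The functions $\hat\psi$ and $\hat\rho$ may be arbitrary.

\subsection{Fibres of continuous encodings}

\begin{lem}\label{lem:fibre}
Let $W\le D$, let $Z:[0,1]^D\to\R^W$ be continuous, and let $0<\varrho\le1/4$. Then some fibre $Z^{-1}(z)$ contains at least $\frac14(2\varrho)^{W-D}$ points, any two of which differ by at least $\varrho D^{-3/2}$ in some coordinate.
\end{lem}
\begin{proof}
We transport the Gaussian waist inequality to the cube, as in \cite{Klartag}. Let $\Theta:\R^D\to(0,1)^D$ apply the standard normal distribution function to each coordinate. It is $(2\pi)^{-1/2}$-Lipschitz and maps the Gaussian measure $\gamma_D$ to Lebesgue measure. Theorem \ref{thm:waist}, applied to $Z\circ\Theta$, gives a fibre $F$ of $Z$ with
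\[
\vol(F+\varrho\B^D)\ \ge\ \gamma_W(\sqrt{2\pi}\,\varrho\,\B^W)\ \ge\ e^{-\pi\varrho^2}\varrho^W\vol(\B^W).
\]
Let $E$ be a maximal subset of $F$ whose points have Euclidean distances at least $\varrho/D$. The balls of radius $\varrho(1+1/D)$ around $E$ cover $F+\varrho\B^D$. Since $\B^D\subseteq\B^W\times[-1,1]^{D-W}$, each ball has volume at most $e\,\varrho^D2^{D-W}\vol(\B^W)$. Hence $E$ has at least $e^{-1-\pi/16}(2\varrho)^{W-D}\ge\frac14(2\varrho)^{W-D}$ points.
\end{proof}

\subsection{Unrestricted connectivity}
If the pairs may amplify losses at very different rates, then uncertainty about one entry of $M$ is already expensive.

\begin{thm}\label{thm:explicit}
For all $N$ and $W$,
\[
\kappa_{N,1}(W)\ \ge\ \Big\lfloor\frac{N-\lceil\sqrt W\,\rceil}2\Big\rfloor-3\ \ge\ \frac{N-\sqrt W}2-4.
\]
\end{thm}
\begin{proof}
Let $m$ be the middle expression; we may assume $m\ge1$. Take $n=\lceil\sqrt W\,\rceil+1$, so that $D=n(n-1)>W$. Take a single hub and let every $S_j$ contain it. Then $n+T+2m+4\le N$. For $0<\eps\le1/2$ put
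\[
\Gamma_k=\eps^{-k},\qquad\varrho=\frac1{16m^D},\qquad\zeta=\varrho D^{-3/2},\qquad\lambda=\frac2\zeta.
\]
This fixes $\cK$. Let $w$ be any XPENN of width $W$, with $Z$ as in Lemma \ref{lem:scores}.

By Lemma \ref{lem:fibre}, some fibre $Z^{-1}(z)$ contains $2m^D$ matrices, any two of which differ by at least $\zeta$ in some entry. On these matrices some entry $(i,j)$ takes $m$ values at mutual distances at least $\zeta$. Otherwise the values of each entry could be covered by fewer than $m$ half-open intervals of length $\zeta$, and two matrices would lie in the same product of intervals. Call these values $\mu_1<\dots<\mu_m$, and let $M^1,\dots,M^m$ be corresponding matrices.

Let $q$ be the query with shocked bank $i$, $J=\{j\}$, $\xi_j^k=2/\zeta$ and $\theta_k=2\mu_k/\zeta-1$. Then $\delta_k(M^k)=1$, and $\delta_l(M^k)\le-1$ for $l>k$. Choose $k$ with $\omega_{q,k}(z)\le1/m$, and let $g=g(M^k,q)$. One optimally placed unit achieves relief at least $\Gamma_k$. By Lemmas \ref{lem:scores} and \ref{lem:relief}(iii),
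\[
R_g(c\,w(g))\le2c+2c\sum_{l=1}^{k-1}\eps^{-l}+\Gamma_kc\Big(\frac1m+\eps\Big)\le\Gamma_kc\Big(\frac1m+5\eps\Big).
\]
Hence $\kappa(w,\cK)\ge(1/m+5\eps)^{-1}$ for all $w$. Now let $\eps\to0$.
\end{proof}

\begin{rem}
The argument also bounds the inner dimension $V$. Indeed, $Z$ is a function of the $n+1$ inner sums of the core and of $t$, and $(n+1)V<n(n-1)$ for $n=V+2$. Using fibres of these inner sums gives the lower bound $\lfloor(N-V-7)/2\rfloor$, whatever $W$ is. For unrestricted connectivity, a bounded capital ratio therefore needs $V\ge N-O(1)$ and $W\ge N^2-O(N)$. The proof of Theorem \ref{thm:upper} achieves ratio one with $V=N$ and $W=N^2$.
\end{rem}

\subsection{Bounded connectivity}
When all pairs amplify at the same rate, we need matrices $M^1,\dots,M^m$ such that $M^k$ brings down the $k$-th pair and no other. The signals must also use only few entries of a single row, because hubs take nodes away from the core. The next lemma provides this. Its last step borrows Behrend's device of passing to points on a common sphere \cite{Behrend}.

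\begin{lem}\label{lem:exposed}
Let $r=\lceil12\log_2N\rceil$. Assume $N\ge128r$, $n\le N$, $m\le N$ and
\begin{equation}\label{eq:room}
n(n-1)\ge W+3+nr\log_2(4n^4).
\end{equation}
Put $\lambda=512\,rn^{10}$, and let $Z:\cM\to\R^W$ be continuous. Then there are matrices $M^1,\dots,M^m$ in one fibre of $Z$, a row $i$, a set $J\subseteq[n]\setminus\{i\}$ of size $r$, and $\xi^k\in[0,\lambda]^J$, $\theta_k\in[-\lambda,\lambda]$, such that the signals (\ref{eq:signal}) satisfy
\[
\delta_k(M^k)=1,\qquad\delta_k(M^l)\le-1\quad\text{for }l\ne k.
\]
\end{lem}
\begin{proof}
Let $D=n(n-1)$, $\nu=1/(4n^3)$ and $\zeta=1/(8n^5)$. Lemma \ref{lem:fibre} with $\varrho=1/4$ gives $2^{D-W-2}$ matrices in one fibre, any two of which differ by at least $\nu$ in some entry.

\emph{Step 1: thresholds with a margin.} Shift the grid $\nu\mathbb Z$ by a uniform random number in $(0,\nu)$. A given entry has distance less than $\zeta/2$ from the shifted grid with probability $\zeta/\nu=1/(2n^2)$. So for some shift at least $2^{D-W-3}$ of the matrices have all off-diagonal entries at distance at least $\zeta/2$ from the grid. We keep only these matrices. Let $\mathcal L$ be the set of the $4n^3$ grid points in $[0,1]$, and put
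\[
E_i(M)=\{(j,\chi)\mid j\ne i,\ \chi\in\mathcal L,\ M_{ij}>\chi\}.
\]
Any two kept matrices are separated by a point of $\mathcal L$ in some entry. Hence $M\mapsto(E_1(M),\dots,E_n(M))$ is injective on them.

\emph{Step 2: few entries of one row.} By (\ref{eq:room}), for some $i$ the set $E_i(M)$ takes at least $2^{(D-W-3)/n}\ge(4n^4)^r$ values. These are subsets of a set with fewer than $4n^4$ elements. By Theorem \ref{thm:sauer} they shatter a set of $r$ elements $(j,\chi)$. Two thresholds in the same column cannot be shattered, so the columns form a set $J$ of size $r$. We obtain $2^r$ matrices in the fibre whose vectors $(M_{ij})_{j\in J}$ have mutual Euclidean distances at least $\zeta$.

\emph{Step 3: a thin spherical shell.} The squared norms of these vectors lie in $[0,r]$, which is covered by $128\,rn^{10}$ intervals of length $\zeta^2/2$. Since $2^r\ge N^{12}\ge128\,rn^{10}m$, there are $m$ vectors $\mu^1,\dots,\mu^m$ with squared norms in the same interval. Let $M^1,\dots,M^m$ be their matrices. For $l\ne k$,
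\[
2\langle\mu^k,\mu^l-\mu^k\rangle=|\mu^l|_2^2-|\mu^k|_2^2-|\mu^l-\mu^k|_2^2\le-\zeta^2/2.
\]
Take $\xi^k=8\mu^k/\zeta^2$ and $\theta_k=8|\mu^k|_2^2/\zeta^2-1$, which lie in the stated ranges. Then $\delta_k(M^l)=1+8\langle\mu^k,\mu^l-\mu^k\rangle/\zeta^2$, and the claim follows.
\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for all $N$, $W$ and $\beta\in(0,1]$,
\[
\kappa_{N,\beta}(W)\ge\min\Big\{\frac1{1-\beta},\ \frac{N-\sqrt W}2-C\log^3N\Big\}.
\]
\end{thm}
\begin{proof}
By Theorem \ref{thm:explicit} we may assume $\beta<1$. Let $r=\lceil12\log_2N\rceil$. By enlarging $C$ we may assume $N\ge128r$. Put
\begin{gather*}
n_0=\lceil r\log_2(4N^4)\rceil+4,\qquad n=\lceil\sqrt W\,\rceil+n_0,\\
T=\lceil3r^2\log N\rceil,\qquad m=\lfloor(N-n-T-4)/2\rfloor.
\end{gather*}
Then $m\ge(N-\sqrt W)/2-C\log^3N$ for a suitable $C$, and we may assume $m\ge1$. Condition (\ref{eq:room}) holds because $n(n-1)-nr\log_2(4n^4)-3\ge n(n-n_0)\ge W$.

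We choose $S_1,\dots,S_n$ so that every $J\subseteq[n]$ of size $r$ has private hubs. Such cover-free families are classical \cite{EFF}, and we recall the argument. Put each hub into each $S_j$ independently with probability $1/r$. For given $j\in J$, a hub is private with probability $\frac1r(1-\frac1r)^{r-1}\ge\frac1{er}$. There are at most $N^r$ choices of $(j,J)$, and $N^re^{-T/(er)}<1$. So a suitable family exists.

Take $\beta_k=\beta$ for all $k$, $\lambda=512\,rn^{10}$ and $0<\eps\le\beta$. This fixes $\cK\subseteq\cD_{N,\beta}$. Given an XPENN $w$ of width $W$, apply Lemma \ref{lem:exposed} to its map $Z$. Together with private hubs for $J$, this yields a query $q$ and matrices $M^1,\dots,M^m$ in a fibre $Z^{-1}(z)$. Choose $k$ with $\omega_{q,k}(z)\le1/m$, and let $g=g(M^k,q)$. One unit given to $u_k$ achieves relief $\Gamma$. In Lemma \ref{lem:relief}(iii) only the $k$-th pair contributes, so $y=c\,w(g)$ satisfies
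\[
R_g(y)\le(1+\eps+\Gamma\eps)\,y(U)+\frac\Gamma m\,y(P)\le c\max\Big\{1+\eps+\Gamma\eps,\ \frac\Gamma m\Big\}.
\]
Hence $\kappa(w,\cK)\ge\min\{\Gamma/(1+\eps+\Gamma\eps),m\}$ for all $w$. Now let $\eps\to0$.
\end{proof}

\begin{cor}\label{cor:threshold}
Let $\beta\in(0,1)$. Then
\[
\kappa_{N,\beta}(W)=
\begin{cases}
1/(1-\beta)&\text{if }1\le W\le N^2-4N(\Gamma+C\log^3N),\\
1&\text{if }W\ge N^2.
\end{cases}
\]
\end{cor}
\begin{proof}
In the first case $\sqrt W\le N-2(\Gamma+C\log^3N)$. Apply Theorems \ref{thm:upper} and \ref{thm:main}.
\end{proof}

\begin{rem}
The networks in the proof of Theorem \ref{thm:explicit} have exponentially large liabilities. Those in the proof of Theorem \ref{thm:main} do not: all amounts are bounded by a polynomial in $N$, $\Gamma$ and $1/\eps$.
\end{rem}

\section{A lower bound for a fixed random network}\label{sec:fixed}

We now fix one distribution before the XPENN is chosen and measure risk by $\eta=\E$. An encoding may then be wrong on rare scenarios, and its continuity is no longer an obstacle. The size of the readout takes over this role.

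\begin{thm}\label{thm:fixed}
For every $\vartheta\in(0,1)$ there are $c_0>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $\beta\in(0,1)$ there are a random network $G$ with finitely many values in $\cD_{N,\beta}$ and a threshold $b>0$ such that, for $\eta=\E$,
\[
\rho_b(G)=1\qquad\text{and}\qquad\rho_b^w(G)\ge\frac{1-\vartheta}{1-\beta+2/N}.
\]
The inequality holds for every XPENN $w$ of width $W$ whose readout is a ReLU network with $K\ge1$ hidden layers of at most $B$ neurons each, provided that
\begin{equation}\label{eq:size}
WK\log(NB)\le c_0\,\frac{N^2}{\log N}.
\end{equation}
The weights of the readout and the functions $\hat\varphi,\hat\alpha,\hat\psi$ are unrestricted.
\end{thm}
\begin{proof}
\emph{Step 1: the random network.} Let $r=2\lceil\log_2N\rceil$, and let $n$ be the smallest multiple of $r$ with $n\ge\vartheta N/8$. Put
\[
T=\lambda=r,\qquad m=\lfloor(N-n-r-4)/2\rfloor,\qquad\beta_k=\beta,\qquad\eps=\min\{\beta,N^{-2}\}.
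\]
Split the core into groups of size $r$. For the $l$-th member $j$ of a group, let $S_j$ consist of the $l$-th hub. Fix distinct vectors $\chi^1,\dots,\chi^m\in\{0,1\}^r$ with exactly $r/2$ ones. They exist because $\binom r{r/2}\ge2^{r/2}\ge m$.

We use one query for each $(i,J)$, where $J$ is a group that does not contain $i$. Its other data are $\xi^k=2\chi^k$ and $\theta_k=r-1$. The number of queries is $Q=n(n/r-1)$, which for large $N$ is at least $c_1N^2/\log N$ with $c_1=c_1(\vartheta)>0$.

Give the queries independent uniform labels $\iota_q\in[m]$. Define $M$ by $(M_{ij})_{j\in J}=\chi^{\iota_q}$ for the query $q$ that belongs to $(i,J)$, and set the remaining entries to zero. Let $G=g(M,q)$, where $q$ is uniform and independent of the labels. The signal $\delta_k(M)$ equals $1$ for $k=\iota_q$ and is at most $-1$ otherwise.

Put $b=\E[\Lambda_G(0)]-\Gamma$, so that an allocation is acceptable exactly when its expected relief is at least $\Gamma$. One unit given to $u_{\iota_q}$ achieves relief $\Gamma$ and leaves $s$ in default. Hence $b>0$ and $\rho_b(G)\le1$. Lemma \ref{lem:basic}(iii) gives $\rho_b(G)=1$.

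Let $w$ be as in the statement. The claimed bound is below $N$, so it suffices to consider capital $c\le N$. By Lemmas \ref{lem:scores} and \ref{lem:relief}(iii),
\begin{equation}\label{eq:expected}
\frac{\E[R_G(c\,w(G))]}\Gamma\le c\,(1-\beta+2\eps)+\E\Big[\frac1Q\sum_q\min\big\{2,\ c\,\omega_{q,\iota_q}(Z(M))\big\}\Big].
\end{equation}

\emph{Step 2: a partition of the latent space.} The functions $f_{q,v}$, $v\in P$, are at most $N^3$ ReLU networks on $\R^W$, and they do not depend on the labels. We count their activation patterns layer by layer, as in \cite{BMM}. Once the patterns of the earlier layers are fixed, the at most $N^3B$ pre-activations of the next layer are affine in $z$. By Corollary \ref{cor:patterns}, $\R^W$ is therefore partitioned into at most $(N^3B+1)^{WK}$ sets on each of which all $f_{q,v}$ are affine.

We refine this partition according to which of the functions
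\[
f_{q,v}-f_{q,v'}-j/N,\qquad v,v'\in P,\quad j=0,\dots,N^2,
\]
are positive. Over all queries there are at most $2N^6$ such functions. So the number $\mathcal N$ of resulting cells satisfies
\[
\log\mathcal N\le WK\log(N^3B+1)+W\log(2N^6+1)\le C_1WK\log(NB)
\]
for an absolute constant $C_1$.

Fix a cell and a query $q$. Some $v^*\in P$ has the largest score in $P$ throughout the cell. Each gap $f_{q,v^*}-f_{q,v}$ either exceeds $N$ on the whole cell or varies on it by at most $1/N$. A bank of the first kind receives at most the fraction $e^{-N}$ of the capital given to $P$. Take the softmax of the scores of the remaining banks in $P$ at one fixed point of the cell, and let $\bar\omega_{q,k}$ be its mass on $P_k$. Then, on the whole cell,
\begin{equation}\label{eq:round}
\omega_{q,k}(z)\le e^{2/N}\bar\omega_{q,k}+2e^{-N},\qquad\sum_{k=1}^m\bar\omega_{q,k}=1.
\end{equation}

\emph{Step 3: no cell predicts many labels.} For a fixed cell, the $Q$ variables $\min\{2,c\,e^{2/N}\bar\omega_{q,\iota_q}\}$ are independent, lie in $[0,2]$, and have means at most $c\,e^{2/N}/m$. We bound their average for the cell containing $Z(M)$ by the maximum over all cells. By (\ref{eq:round}) and Theorem \ref{thm:maximal}, the last term of (\ref{eq:expected}) is at most
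\[
\frac{c\,e^{2/N}}m+2Ne^{-N}+\sqrt{\frac{2\log\mathcal N}Q}.
\]
For small $c_0$ and large $N$, condition (\ref{eq:size}) makes the sum of the last two terms at most $\vartheta/2$. Moreover $2m/N\to1-\vartheta/8$, so $2\eps+e^{2/N}/m\le(1+\vartheta/2)\,2/N$ for large $N$. Altogether,
\begin{equation}\label{eq:final}
\frac{\E[R_G(c\,w(G))]}\Gamma\le c\Big(1+\frac\vartheta2\Big)\Big(1-\beta+\frac2N\Big)+\frac\vartheta2.
\end{equation}
If $c\,w(G)$ is acceptable, the left-hand side is at least one. The theorem follows, since $(1-\vartheta/2)/(1+\vartheta/2)\ge1-\vartheta$.
\end{proof}

\begin{rem}
Some restriction on the readout is necessary. As $G$ has finitely many values, one real number can encode the scenario, and a large enough readout can memorise the right bank. Theorem \ref{thm:fixed} shows that, for bounded $W$ and $K$, beating its bound takes $\exp(\Omega(N^2/\log N))$ neurons. This cost is caused by the small width. If $z(g)$ lists the whole network, then two hidden layers of polynomial size bring $\rho_b^w(G)$ arbitrarily close to one. Indeed, being the bank $u_{\iota_q}$ is a disjoint union of $Qm$ conjunctions of conditions on single inputs.
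\end{rem}

\begin{rem}
For high connectivity the gap does not depend on a delicate choice of $b$. For $\beta\ge N^{-2}$, the number $H$ in the proof is independent of $\beta$ and bounded by a polynomial in $N$. If moreover $\Gamma\ge N^2H$, then Lemma \ref{lem:relief}(ii) shows that the optimal unit of capital removes all but a fraction $2/N$ of the expected loss. By (\ref{eq:final}), an XPENN as in the theorem removes at most the fraction $4c/N+\vartheta$ with $c$ units.
\end{rem}

\section{Conclusion}

For the total payment shortfall and fixed connectivity $\beta\in(0,1)$, the worst-case capital ratio of (X)PENNs stays at $1/(1-\beta)$ up to width $N^2-O(N\log^3N)$ and equals one at width $N^2$. Below this threshold, no choice of parameters improves on the guarantee of allocating capital in proportion to nominal deficits. For unrestricted connectivity and $W=o(N^2)$ the ratio is $(1+o(1))N/2$, and a rule based on balance sheets again attains it. A lower bound of the same order holds under the expectation for a single random network, if the readout is a ReLU network that satisfies (\ref{eq:size}).

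Two questions remain open. For $\beta=1$ and $W=\theta N^2$ with $0<\theta<1$, our bounds leave a gap between $(1-\sqrt\theta)N/2$ and $N/2$. Furthermore, the lower bounds use that pooling happens once and that it encodes outgoing liabilities only, as in the definition of (X)PENNs. They do not cover several pooling rounds, or encodings that see a bank's incoming and outgoing liabilities together. It would be useful to know whether such architectures achieve a bounded capital ratio at nearly linear width.

\appendix
\section{Supplementary theory}

\begin{thm}[Gaussian waist inequality; \cite{Gromov}, {\cite[Theorem 1.1]{Klartag}}]\label{thm:waist}
Let $\gamma_k$ be the standard Gaussian measure on $\R^k$. If $1\le W\le D$ and $F:\R^D\to\R^W$ is continuous, then there is $z\in\R^W$ such that $\gamma_D(F^{-1}(z)+t\B^D)\ge\gamma_W(t\B^W)$ for all $t>0$.
\end{thm}

A family of sets \emph{shatters} a set $S$ if every subset of $S$ is the intersection of $S$ with a member of the family.

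\begin{thm}[Sauer--Shelah lemma; \cite{Sauer,Shelah}]\label{thm:sauer}
A family of subsets of a $k$-element set that shatters no set of size $r$ has at most $\sum_{j<r}\binom kj\le(k+1)^{r-1}$ members.
\end{thm}

\begin{cor}\label{cor:patterns}
For affine functions $F_1,\dots,F_k$ on $\R^W$, there are at most $(k+1)^W$ different sets $\{j\mid F_j(z)>0\}$ with $z\in\R^W$.
\end{cor}
\begin{proof}
Any $W+1$ of the functions satisfy an identity $\sum_jt_jF_j=t_0$ in which not all coefficients on the left vanish. Changing signs if necessary, we have either $t_0<0$, or $t_0=0$ and some $t_j>0$. Then at no point are exactly those $F_j$ with $t_j>0$ positive. So no $W+1$ indices are shattered.
\end{proof}

\begin{thm}[Hoeffding's maximal inequality; {\cite[Chapter 2]{BLM}}]\label{thm:maximal}
Let each of $X_1,\dots,X_{\mathcal N}$ be an average of $Q$ independent random variables with values in $[0,2]$, and let $\E[X_j]\le\mu$ for all $j$. Then $\E[\max_jX_j]\le\mu+\sqrt{2\log(\mathcal N)/Q}$, whatever the dependence between the $X_j$.
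\end{thm}

\end{document}
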